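# The least number of smooth reformulations of second-order cone constrained variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Second-order cone; Variational inequality; Strict complementarity; Smooth reformulation; Lower bound

**Abstract.** Sun and Zhang showed that, under their regularity assumptions and without strict complementarity, a Karush–Kuhn–Tucker point of a variational inequality over \(p\) second-order cones is a nonsingular root of a smooth system taken from a list of \(3^p\). The length of the shortest such list is determined here, among lists that depend only on the cone and introduce no new unknowns. It is exactly \(2p+1\) for \(p\) second-order cones of dimension at least two, and exactly \(r+1\) for a symmetric cone of rank \(r\). The lower bound holds already for projection problems. It is attained, for all strongly regular points, by explicit polynomial equations of degree at most \(\max\{2,\lceil r/2\rceil\}\). A list of polynomial equations of degree at most \(d\) needs at least \((r/10)\exp(r/(12d))\) members, so the degree of the construction has the optimal order for a shortest list. If the \(p\) cones must be treated separately, the least length lies between \(2^p\) and \(\lceil 2^p p\ln 6\rceil\).

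## 1. Introduction

A differentiable complementarity function gives a singular Jacobian at every solution where strict complementarity fails, see [1, Section 9.1]. This is why the nonsingularity theory of the product equation in [2] assumes strict complementarity. Two remedies have been studied extensively. One is to use a nonsmooth equation, see [3,4,5] for second-order cones. The other is to identify the active structure of the solution and then solve a smooth system adapted to it, see [6,7,8] and the recent stratification approach to semidefinite programs in [9].

Sun and Zhang [10] gave a result of the second kind for second-order cone constrained variational inequality (SOCCVI) problems. In each of the \(p\) cone blocks they impose one of three equations: the constraint vanishes, the multiplier vanishes, or the Fischer–Burmeister (FB) function vanishes. By [10, Theorem 3.2], under assumptions (a) and (b) below, one of the resulting \(3^p\) systems is smooth and nonsingular at the Karush–Kuhn–Tucker (KKT) point. The right system depends on the unknown solution, and they remark that it is hard to base an algorithm on this result.

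In this paper we ask how far the list of \(3^p\) systems can be shortened. A short list can be tried in full, with no identification step. To our knowledge, the only lower bound available so far is the classical fact that one smooth equation is not enough.

Let \(\mathcal K^q=\{(a_1;a_2)\in\mathbb R\times\mathbb R^{q-1}:a_1\ge\|a_2\|\}\), with the Jordan product \(a\circ b=(a^Tb;\,a_1b_2+b_1a_2)\). Our main case is
\[
\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_p}\subset\mathbb R^m,\qquad m_i\ge2, \tag{1.1}
\]
which is a symmetric cone of rank \(r=2p\). The proofs need only the Jordan structure, so \(\mathcal K\subset\mathbb R^m\) will be any symmetric cone of rank \(r\ge1\). Put
\[
\Gamma=\{(s,\lambda)\in\mathcal K\times\mathcal K:\langle s,\lambda\rangle=0\}.
\]
Let \(F:\mathbb R^n\to\mathbb R^n\) be \(C^1\), and let \(h:\mathbb R^n\to\mathbb R^l\) and \(g:\mathbb R^n\to\mathbb R^m\) be \(C^2\). The variational inequality for \(F\) on \(\{x:h(x)=0,\ -g(x)\in\mathcal K\}\) has the KKT system
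\[
L(z):=F(x)+Jh(x)^T\mu+Jg(x)^T\lambda=0,\qquad h(x)=0,\qquad(-g(x),\lambda)\in\Gamma, \tag{1.2}
\]
where \(z=(x,\mu,\lambda)\) and \(J\) denotes the Jacobian.

The assumptions of [10] at a KKT triple \(z^*\) are:

(a) the gradients of all components of \(h\) and \(g\) at \(x^*\) are linearly independent;

(b) \(J_xL(z^*)\) is positive definite on \(\ker Jh(x^*)\).

The triple is *strongly regular* [11,12] if the system
\[
L(z)=\delta_1,\qquad h(x)=\delta_2,\qquad(\delta_3-g(x),\lambda)\in\Gamma \tag{1.3}
\]
has exactly one solution in a fixed neighbourhood of \(z^*\) for every small \(\delta\), and this solution is Lipschitz in \(\delta\). We call \(z^*\) *regular* if it satisfies (a) and (b) or is strongly regular.

The simplest examples are the *projection problems*, in which \(F(x)=x-a\), \(g(x)=-x\) and \(h\) is absent. They satisfy (a) and (b). With \(\Pi\) the projection onto \(\mathcal K\), their unique KKT point is
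\[
\gamma(a):=(\Pi(a),\Pi(-a)).
\]

**Definition 1.1.** An *equation* is a \(C^1\) map \(\psi:U\to\mathbb R^\nu\) on an open set \(U\subset\mathbb R^m\times\mathbb R^m\). It is *square* if \(\nu=m\). It gives the system
\[
\Phi_\psi(z)=\big(L(z);\ h(x);\ \psi(-g(x),\lambda)\big).
\]
We say that \(\psi\) *resolves* a KKT triple \(z^*\) if \((-g(x^*),\lambda^*)\in U\), \(\Phi_\psi(z^*)=0\) and \(J\Phi_\psi(z^*)\) is injective. A finite family of equations is *complete* if every regular KKT triple of every problem with cone \(\mathcal K\) is resolved by some member. It is *weakly complete* if this holds for the projection problems.

As in [10], a system \(\Phi_\psi\) may have other roots that are not KKT points. Our constructions are square and complete. Our lower bounds assume only weak completeness, and they allow overdetermined systems and disconnected domains. The results are as follows.

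1. The least size of a complete family is \(r+1\). It is attained by polynomials of degree at most \(\max\{2,\lceil r/2\rceil\}\) (Theorems 3.1 and 4.1).
2. With polynomials of degree at most \(d\), at least \((r/10)\exp(r/(12d))\) equations are needed (Theorem 4.2). For the semidefinite cone of order \(r\ge3\), the least degree of any complete polynomial family is exactly \(\lceil r/2\rceil\) (Proposition 4.1).
3. For blockwise equations on (1.1), the growth rate \(3\) per cone in [10] can be lowered to \(2\) and no further (Theorem 4.3).

The idea of choosing a smooth model according to ranks comes from the work cited above, in particular [8,9]. The linearizations in Section 3 are equivalent to two familiar limiting Jacobians of \(\Pi\), compare [3,13]. The polynomials are built from the classical Faddeev–LeVerrier recursion. The proof of Theorem 4.2 borrows the random ordering idea of the satisfiability coding lemma of Paturi, Pudlák and Zane [14].

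## 2. Preliminaries

We regard \(\mathbb R^m\) as a Euclidean Jordan algebra with unit \(e\) and cone of squares \(\mathcal K\). Every element can be written as \(a=\sum_{i=1}^r a_ic_i\), where \(c_1,\dots,c_r\) is a Jordan frame and the \(a_i\) are the spectral values. The trace \(\operatorname{tr}a=\sum a_i\) is linear in \(a\), and \(\operatorname{rank}a\) is the number of nonzero \(a_i\). The following facts are standard, see [15,16].

**Proposition 2.1.**

(i) A Jordan frame gives an orthogonal decomposition \(\mathbb R^m=\bigoplus_{i\le j}V_{ij}\) with \(V_{ii}=\mathbb Rc_i\). The trace vanishes on \(V_{ij}\) for \(i<j\), and
\[
\Big(\sum_k a_kc_k\Big)\circ u=\frac{a_i+a_j}{2}\,u\qquad(u\in V_{ij}).
\]

(ii) A pair \((s,\lambda)\) lies in \(\Gamma\) if and only if \((s,\lambda)=\gamma(s-\lambda)\). This is also equivalent to the existence of a frame with
\[
s=\sum\alpha_ic_i,\qquad\lambda=\sum\beta_ic_i,\qquad\alpha_i,\beta_i\ge0,\quad\alpha_i\beta_i=0. \tag{2.1}
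\]
In particular, \(s\circ\lambda=0\) on \(\Gamma\).

(iii) The ordered spectral values are Lipschitz functions. If a scalar function \(f\) is \(C^1\) near the spectral values of \(\bar a\), then the map \(\sum a_ic_i\mapsto\sum f(a_i)c_i\) is \(C^1\) near \(\bar a\).

For (1.1), a frame consists of two vectors \(\frac12(1;\pm w)\), \(\|w\|=1\), in each block. For two vectors of the same block, \(V_{ij}=\{(0;v):v\perp w\}\). For vectors of different blocks, \(V_{ij}=\{0\}\).

We write \(u_{ij}\) for the component of \(u\) in \(V_{ij}\), and \(u_I\) for the sum of the components with \(i,j\in I\). Strict complementarity means \(\operatorname{rank}s+\operatorname{rank}\lambda=r\).

Call \((u,v)\) a *chord direction* at \((s,\lambda)\in\Gamma\) if there are points \((s_\tau,\lambda_\tau)\) and \((s'_\tau,\lambda'_\tau)\) of \(\Gamma\), both tending to \((s,\lambda)\) as \(\tau\downarrow0\), such that
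\[
(s_\tau-s'_\tau,\ \lambda_\tau-\lambda'_\tau)=\tau(u,v)+o(\tau).
\]
Call a square equation *admissible* at \((s,\lambda)\) if it vanishes there and every element of \(\ker J\psi(s,\lambda)\) is a chord direction. On a product of cones, a product of admissible equations is admissible.

The next lemma is essentially the easy half of the strict graphical derivative criterion for strong regularity [12].

**Lemma 2.1.** If \(z^*\) is regular and \(\psi\) is admissible at \((-g(x^*),\lambda^*)\), then \(\psi\) resolves \(z^*\).

**Proof.** Let \((\xi,\eta,v)\in\ker J\Phi_\psi(z^*)\) and put \(u=-Jg\,\xi\). Then \((u,v)\) is a chord direction and
\[
J_xL\,\xi+Jh^T\eta+Jg^Tv=0,\qquad Jh\,\xi=0. \tag{2.2}
\]

Suppose that (a) and (b) hold. Any two points of \(\Gamma\) satisfy \(\langle s-s',\lambda-\lambda'\rangle\le0\), so \(\langle u,v\rangle\le0\). By (2.2), \(\xi^TJ_xL\,\xi=\langle u,v\rangle\). Hence \(\xi=0\) by (b), and then \((\eta,v)=0\) by (a).

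Suppose instead that \(z^*\) is strongly regular. Using the points that define the chord direction, put
\[
z_\tau=(x^*+\tau\xi,\ \mu^*+\tau\eta,\ \lambda_\tau),\qquad z'_\tau=(x^*,\mu^*,\lambda'_\tau).
\]
These triples tend to \(z^*\) and solve (1.3) for
\[
\delta_\tau=\big(L(z_\tau),\,h(x^*+\tau\xi),\,s_\tau+g(x^*+\tau\xi)\big),\qquad
\delta'_\tau=\big(L(z'_\tau),\,0,\,s'_\tau+g(x^*)\big).
\]
Both perturbations tend to zero. Since \(L,h,g\) are \(C^1\), (2.2) and the definition of \(u\) give \(\delta_\tau-\delta'_\tau=o(\tau)\). Thus \(z_\tau-z'_\tau=o(\tau)\), which means \((\xi,\eta,v)=0\). \(\square\)

**Lemma 2.2.** Let \((s,\lambda)\) be as in (2.1) and let \(I=\{i:\alpha_i=0\}\). Every solution \((u,v)\) of
\[
s\circ v+\lambda\circ u=0,\qquad u_I=0 \tag{2.3}
\]
is a chord direction at \((s,\lambda)\).

**Proof.** A solution of (2.3) is determined by \(t=u-v\). Indeed, if \(u=v\), then \((s+\lambda)\circ u=0\). This forces \(u_{ij}=0\) unless \(i,j\in I\), and hence \(u=0\).

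Now fix a solution and put \(c=\sum_{i\in I}c_i\) and \(a_\tau=s-\lambda-\sqrt\tau\,c\). Then \(\gamma(a_\tau)=(s,\lambda+\sqrt\tau\,c)\). Define
\[
(u_\tau,v_\tau)=\frac{\gamma(a_\tau+\tau t)-\gamma(a_\tau)}{\tau}.
\]
These quotients are bounded, and \(u_\tau-v_\tau=t\). The Jordan product vanishes on \(\Gamma\), so
\[
s\circ v_\tau+(\lambda+\sqrt\tau\,c)\circ u_\tau=-\tau\,u_\tau\circ v_\tau=O(\tau).
\]
For \(i,j\in I\), the \(V_{ij}\) component of the left side is \(\big(\frac{\beta_i+\beta_j}{2}+\sqrt\tau\big)(u_\tau)_{ij}\). Thus \((u_\tau)_I=O(\sqrt\tau)\). Every limit point of \((u_\tau,v_\tau)\) therefore solves (2.3) and has difference \(t\), so it equals \((u,v)\). \(\square\)

## 3. Polynomial reformulations of the KKT conditions

Define polynomial maps \(P_k:\mathbb R^m\to\mathbb R^m\), of degree at most \(k+1\), by
\[
P_0(s)=s,\qquad P_k(s)=\frac{\operatorname{tr}P_{k-1}(s)}{k}\,s-s\circ P_{k-1}(s). \tag{3.1}
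\]
For \(s=\sum\alpha_ic_i\), let \(\sigma_k(s)\) be the \(k\)th elementary symmetric function of \(\alpha_1,\dots,\alpha_r\), with \(\sigma_0=1\). Let \(\sigma_k^{(i)}\) be the same function with \(\alpha_i\) omitted. We have \(\sigma_k=\sigma_k^{(i)}+\alpha_i\sigma_{k-1}^{(i)}\) and \(\sum_i\alpha_i\sigma_{k-1}^{(i)}=k\sigma_k\). Induction on \(k\) then gives
\[
P_k(s)=\sum_{i=1}^r\alpha_i\sigma_k^{(i)}c_i=\sum_{q=0}^k(-1)^q\sigma_{k-q}(s)\,s^{q+1}. \tag{3.2}
\]
In particular, \(P_k(s)=0\) whenever \(\operatorname{rank}s\le k\).

**Lemma 3.1.** Let \(s=\sum\alpha_ic_i\in\mathcal K\) have rank \(k\), and let \(I=\{i:\alpha_i=0\}\). Then \(\sigma_k(s)>0\), and
\[
(JP_k(s)u)_I=\sigma_k(s)\,u_I\quad\text{for all }u,\qquad JP_k(s)u=0\quad\text{if }u_I=0.
\]

**Proof.** We have \(\sigma_k(s)=\prod_{i\notin I}\alpha_i>0\). By linearity, it suffices to check the two formulas for \(u\) in a single space \(V_{ij}\).

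Let \(u=c_i\), and use the first expression in (3.2). If \(i\notin I\), then \(P_k(s+\tau c_i)=0\) for all \(\tau\). If \(i\in I\), then \((P_k(s+\tau c_i))_I=\tau\sigma_k(s)c_i\).

Let \(u\in V_{ij}\) with \(i<j\). By the product rule, Proposition 2.1(i) and induction, the derivative of \(s^q\) in the direction \(u\) is
\[
(\alpha_i^{q-1}+\alpha_i^{q-2}\alpha_j+\cdots+\alpha_j^{q-1})\,u.
\]
This element has trace zero. By Newton's identities, every \(\sigma_q\) has derivative zero in the direction \(u\). The second expression in (3.2) now gives \(JP_k(s)u=f[\alpha_i,\alpha_j]\,u\), where \(f[\cdot,\cdot]\) is the divided difference of
\[
f(t)=t\prod_{q\notin I}(\alpha_q-t).
\]
If \(i,j\in I\), this divided difference is \(f'(0)=\sigma_k(s)\). Otherwise \((t-\alpha_i)(t-\alpha_j)\) divides \(f\), and the divided difference is zero. \(\square\)

**Theorem 3.1.** The \(r+1\) square polynomial equations
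\[
\begin{aligned}
\psi_k(s,\lambda)&=s\circ\lambda+P_k(s), &&0\le k<\lceil r/2\rceil,\\
\tilde\psi_k(s,\lambda)&=s\circ\lambda+P_k(\lambda), &&0\le k<\lfloor r/2\rfloor,\\
\psi_*(s,\lambda)&=s\circ\lambda
\end{aligned} \tag{3.3}
\]
have degree at most \(\max\{2,\lceil r/2\rceil\}\). At every point of \(\Gamma\), one of them is admissible. Hence they form a complete family.

**Proof.** The degree bound follows from (3.1). Let \((s,\lambda)\) be as in (2.1), and let \(I=\{i:\alpha_i=0\}\).

Suppose that \(k=\operatorname{rank}s<\lceil r/2\rceil\). Then \(\psi_k(s,\lambda)=0\). An element \((u,v)\) of \(\ker J\psi_k(s,\lambda)\) satisfies
\[
s\circ v+\lambda\circ u+JP_k(s)u=0.
\]
For \(i,j\in I\), Lemma 3.1 shows that the \(V_{ij}\) component of this equation is
\[
\Big(\frac{\beta_i+\beta_j}{2}+\sigma_k(s)\Big)u_{ij}=0.
\]
Thus \(u_I=0\), and then \(JP_k(s)u=0\). So (2.3) holds, and \(\psi_k\) is admissible by Lemma 2.2.

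If \(k=\operatorname{rank}\lambda<\lfloor r/2\rfloor\), the same argument with \(s\) and \(\lambda\) interchanged shows that \(\tilde\psi_k\) is admissible.

In the remaining case the two ranks add up to \(r\), so \(\beta_i>0\) for all \(i\in I\). Then \(s\circ v+\lambda\circ u=0\) already implies \(u_I=0\), and \(\psi_*\) is admissible.

Completeness follows from Lemma 2.1. \(\square\)

## 4. Lower bounds

We say that \(\psi\) *resolves* \(a\in\mathbb R^m\) if it resolves the KKT point of the projection problem with data \(a\). There \(L=x-a-\lambda\), so this means that
\[
\psi(\gamma(a))=0\qquad\text{and}\qquad J\psi(\gamma(a))(u,u)\ne0\ \text{ for all }u\neq0. \tag{4.1}
\]
We say that \(\psi\) *rejects* \(a\) if \(\psi\) is defined and nonzero at \(\gamma(a)\). The set of rejected points is open.

**Lemma 4.1.** Suppose that \(\psi\) resolves \(a=\sum a_jc_j\) and that \(a_i=0\). Then there is a sign \(\varepsilon\) such that \(\psi\) rejects \(a+\varepsilon\tau c_i\) for all small \(\tau>0\).

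**Proof.** For \(\tau>0\),
\[
\gamma(a+\tau c_i)=\gamma(a)+\tau(c_i,0),\qquad\gamma(a-\tau c_i)=\gamma(a)+\tau(0,c_i).
\]
By (4.1), the derivatives of \(\psi\) along \((c_i,0)\) and \((0,c_i)\) have a nonzero sum. So one of them is nonzero. \(\square\)

**Lemma 4.2.** For every finite set \(\mathcal E\) of equations, there is a complete binary tree of depth \(r\), whose nodes are points of \(\mathbb R^m\), with the following property. If \(\psi\in\mathcal E\) resolves a node other than a leaf, then it rejects one child of that node and all descendants of that child.

**Proof.** Fix a frame and take \(0\) as the root. A node \(a\) at depth \(k<r\) will lie in the span of \(c_1,\dots,c_k\). Give it the children \(a\pm\tau c_{k+1}\), with \(\tau>0\) so small that:

- every member of \(\mathcal E\) that rejects \(a\) rejects both children;
- every member of \(\mathcal E\) that resolves \(a\) rejects at least one child.

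Such a \(\tau\) exists by openness, Lemma 4.1 and the finiteness of \(\mathcal E\). \(\square\)

**Theorem 4.1.** Every weakly complete family has at least \(r+1\) members. Hence the least size of a complete family is exactly \(r+1\), which is \(2p+1\) for the cone (1.1).

**Proof.** Apply Lemma 4.2 to the family and start at the root. At each node choose a member that resolves it. Unless the node is a leaf, move to a child whose whole subtree this member rejects. The path has \(r+1\) nodes. Each chosen member rejects all later nodes, so the chosen members are distinct. Theorem 3.1 gives the matching upper bound. \(\square\)

**Remark 4.1.** The special form of \(\Phi_\psi\) is not needed. Let \(\Psi(x,\lambda,a)\) be any system that is jointly \(C^1\) in the unknowns and the data, and put \(\psi(s,\lambda)=\Psi(s,\lambda,s-\lambda)\). If \(\gamma(a)\) is a root of \(\Psi(\cdot,\cdot,a)\) with injective Jacobian, then \(\psi\) satisfies (4.1). Theorem 4.1 therefore applies to such systems. So does the next theorem, with the degree measured jointly in \((x,\lambda,a)\).

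We now show that a short polynomial family must have high degree.

**Theorem 4.2.** If a weakly complete family consists of \(N\) polynomial equations of degree at most \(d\), then
\[
N\ge\frac r{10}\exp\Big(\frac r{12d}\Big). \tag{4.2}
\]
In particular, \(N=r+1\) implies \(d\ge r/36\).

**Proof.** *Step 1: patterns.* Fix a frame. For a member \(\psi\), consider the vector-valued polynomial
\[
\psi\Big(\sum\alpha_ic_i,\ \sum\beta_ic_i\Big) \tag{4.3}
\]
in the \(2r\) variables \(\alpha_i,\beta_i\). A *pattern* is a set \(S\) of these variables containing at most one of \(\alpha_i,\beta_i\) for each \(i\). A variable is *free* for \(S\) if its index does not occur in \(S\). We use three further terms.

- The member \(\psi\) is *alive* at \(S\) if (4.3) vanishes identically when all variables outside \(S\) are set to zero. Equivalently, no monomial of (4.3) has all its variables in \(S\). This property passes to subsets of \(S\).
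- A free variable \(y\) is *fatal* at \(S\) if \(\psi\) is not alive at \(S\cup\{y\}\).
- The member \(\psi\) *owns* \(S\) if it is alive at \(S\) and, for every index \(i\) not occurring in \(S\), at least one of \(\alpha_i,\beta_i\) is fatal.

Every pattern \(S\) has an owner. To see this, set the variables outside \(S\) to zero. Give those in \(S\) positive values at which all members not alive at \(S\) are nonzero. This is possible because there are finitely many members. The result is a point \(\gamma(a)\) of \(\Gamma\). A member that resolves \(a\) must be alive at \(S\), and it owns \(S\) by Lemma 4.1.

*Step 2: an upper bound along a random chain.* Let \(S_0=\emptyset\). For \(k<r\), obtain \(S_{k+1}\) from \(S_k\) by adding one of its \(2(r-k)\) free variables uniformly at random. Fix a member \(\psi\), let \(\pi_k\) be the fraction of free variables that are fatal at \(S_k\), and put
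\[
Z_k=\mathbf 1\{\psi\text{ is alive at }S_k\}\exp(\pi_0+\cdots+\pi_{k-1}).
\]
Then
\[
\mathbb E[Z_{k+1}\mid S_0,\dots,S_k]=Z_k(1-\pi_k)\exp(\pi_k).
\]
The function \((1-t)\exp(t)\) decreases on \([0,1]\), equals \(1\) at \(0\), and is less than \(5/6\) at \(1/2\). If \(\psi\) owns \(S_k\), then \(\pi_k\ge1/2\). Therefore
\[
\mathbb EZ_{k+1}\le\mathbb EZ_k-\tfrac16\,\mathbb E\big[Z_k\mathbf 1\{\psi\text{ owns }S_k\}\big].
\]
Since \(Z_0\le1\) and \(Z_r\ge0\), summation gives
\[
\sum_{k=0}^{r-1}\mathbb E\big[Z_k\mathbf 1\{\psi\text{ owns }S_k\}\big]\le6. \tag{4.4}
\]

*Step 3: a lower bound from the degree.* Condition on \(S_k=S\), where \(\psi\) owns \(S\). The elements of \(S\) were then added in uniformly random order. For each of the \(r-k\) unused indices, choose a fatal variable \(y\). There is a monomial of (4.3) whose set of variables is \(C_y\cup\{y\}\), with \(C_y\subset S\) and \(|C_y|\le d-1\). For \(j\le k\), the variable \(y\) is free for \(S_j\), and it is fatal as soon as \(C_y\subset S_j\).

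In a random ordering of \(k\) objects, the last of \(q\) given objects has expected position \(q(k+1)/(q+1)\), taken as \(0\) when \(q=0\). Hence the expected number of \(j\in\{0,\dots,k-1\}\) with \(C_y\subset S_j\) is
\[
\frac{k+1}{|C_y|+1}-1\ge\frac{k+1}{d}-1.
\]
There are never more than \(2r\) free variables, so
\[
\mathbb E[\pi_0+\cdots+\pi_{k-1}\mid S_k=S]\ge\frac{r-k}{2r}\Big(\frac{k+1}d-1\Big)\ge\frac{(r-k)(k+1)}{2rd}-\frac12.
\]
Jensen's inequality and (4.4) yield
\[
\sum_{k=0}^{r-1}\mathbb P(\psi\text{ owns }S_k)\exp\Big(\frac{(r-k)(k+1)}{2rd}\Big)\le6\exp(1/2)<10.
\]

*Step 4: summation over the family.* Every pattern has an owner, so adding these inequalities gives
\[
10N\ge\sum_{k=0}^{r-1}\exp\Big(\frac{(r-k)(k+1)}{2rd}\Big).
\]
The mean of \((r-k)(k+1)\) over \(0\le k<r\) is \((r+1)(r+2)/6\ge r^2/6\). Another application of Jensen's inequality proves (4.2).

If \(N=r+1\le2r\), then \(r/(12d)\le\ln20<3\), so \(d\ge r/36\). \(\square\)

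**Corollary 4.1.** For the cone (1.1) and an integer \(d\ge2\), the least size \(N_d\) of a complete family of polynomial equations of degree at most \(d\) satisfies
\[
\frac p5\exp\Big(\frac p{6d}\Big)\le N_d\le(2d+1)^{\lceil p/d\rceil}.
\]

**Proof.** The lower bound is (4.2). For the upper bound, split the blocks into \(\lceil p/d\rceil\) groups of at most \(d\) blocks. Apply Theorem 3.1 to each group and take all products of the resulting equations. One product is admissible at each point of \(\Gamma\), so Lemma 2.1 applies. \(\square\)

For the semidefinite cone, the degree in Theorem 3.1 cannot be lowered at all, however long the family is.

**Proposition 4.1.** Let \(\mathcal K\) be the cone of real positive semidefinite matrices of order \(r\ge3\). Every weakly complete family of polynomial equations has a member of degree at least \(\lceil r/2\rceil\).

**Proof.** Put \(k=\lceil r/2\rceil-1\), so that \(2k<r\), and suppose that all degrees are at most \(k\). Let \(\Gamma_k\) be the set of pairs in \(\Gamma\) with both ranks equal to \(k\). By simultaneous diagonalization, \(\Gamma_k\) is an analytic image of the connected manifold \(SO(r)\times(0,\infty)^{2k}\).

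A member that does not vanish identically on \(\Gamma_k\) has a nowhere dense zero set in this manifold. Hence some point of \(\Gamma_k\) is resolved by a member \(\psi\) that vanishes on all of \(\Gamma_k\). Form (4.3) in a frame of that point.

Every pattern of size at most \(k\) extends to one with exactly \(k\) variables \(\alpha_i\) and \(k\) variables \(\beta_i\). So \(\psi\) is alive at all patterns of size at most \(k\). Its monomials involve at most \(k\) variables, so it is alive at every pattern. Since \(2k<r\), this contradicts Lemma 4.1. \(\square\)

We turn to equations that respect a decomposition \(\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_p\) into symmetric cones of ranks \(r_1,\dots,r_p\). Call \(\psi\) *blockwise* if its domain is a product over the blocks and
\[
\psi(s,\lambda)=\big(\psi^1(s^1,\lambda^1);\ \dots;\ \psi^p(s^p,\lambda^p)\big).
\]
The systems of [10] have this form.

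**Theorem 4.3.** Put \(\Lambda=\prod_{i=1}^p(1+r_i/2)\) and \(T=\prod_{i=1}^p\binom{r_i+2}{2}\). Every weakly complete family of blockwise equations has at least \(\Lambda\) members. There is a complete family of at most \(\lceil\Lambda\ln T\rceil\) square blockwise equations. For the cone (1.1), these bounds are \(2^p\) and \(\lceil2^pp\ln6\rceil\).

**Proof.** *Lower bound.* Apply Lemma 4.2 in block \(i\) to the set of \(i\)th components of the members. Give each node at depth \(k<r_i\) the weight \(2^{-k-1}\), and give each leaf the weight \(2^{-r_i}\). The total weight is \(1+r_i/2\).

We claim that, in the subtree rooted at a node of depth \(k\), the nodes resolved by any one component have total weight at most \(2^{-k}\). This is clear for leaves, and we proceed upwards. If the root of the subtree is not resolved, the two child subtrees contribute at most \(2^{-k-1}\) each. If it is resolved, it contributes \(2^{-k-1}\), one child subtree contributes nothing, and the other contributes at most \(2^{-k-1}\). This proves the claim, so each component resolves weight at most \(1\) in the whole tree.

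Give the Cartesian product of the \(p\) trees the product weights. Its total weight is \(\Lambda\). By (4.1), a blockwise equation resolves a point only if each component resolves the corresponding block. Each member therefore resolves weight at most \(1\), and at least \(\Lambda\) members are needed.

*Upper bound.* Consider first a single block, of rank \(r\). Order the spectral values of \(a=\sum a_jc_j\) decreasingly. For \(0\le k\le r\), put
\[
\Pi_k(a)=\sum_{j\le k}a_jc_j,\qquad\chi_k(s,\lambda)=s-\Pi_k(s-\lambda).
\]
For \(0<k<r\) we restrict \(\Pi_k\) to the open set \(a_k>a_{k+1}\). It is \(C^1\) there by Proposition 2.1(iii), applied to the function that equals the identity above a fixed point of the gap and zero below it. Also \(\chi_0=s\) and \(\chi_r=\lambda\).

We claim that at each point of \(\Gamma\), two of the \(r+2\) equations \(\chi_0,\dots,\chi_r,\psi_*\) are admissible, and that these two can be chosen to depend only on the *type* \((k,k')=(\operatorname{rank}s,\operatorname{rank}\lambda)\).

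Put \(a=s-\lambda\). Then \(a\) is in the domain of \(\Pi_k\), and \(\chi_k(s,\lambda)=0\). An element \((u,v)\) of \(\ker J\chi_k(s,\lambda)\) satisfies \(u=J\Pi_k(a)t\) with \(t=u-v\). Let \(a_\tau=a-\sqrt\tau\,e\). By Proposition 2.1(iii), for small \(\tau\) both \(a_\tau\) and \(a_\tau+\tau t\) have \(k\) positive and \(r-k\) negative spectral values. So \(\Pi=\Pi_k\) at both points, and
\[
\gamma(a_\tau+\tau t)-\gamma(a_\tau)=\tau(u,v)+o(\tau).
\]
Thus \(\chi_k\) is admissible. The same argument with \(a+\sqrt\tau\,e\) shows that \(\chi_{r-k'}\) is admissible. These two equations are distinct unless \(k+k'=r\). In that case \(\psi_*\) is admissible, as shown in the proof of Theorem 3.1. This proves the claim.

Now choose one of the \(r_i+2\) equations in each block, uniformly and independently. There are \(T\) vectors of block types. For a given vector, the chosen product is admissible at all points with those types with probability at least \(1/\Lambda\). After \(N=\lceil\Lambda\ln T\rceil\) independent choices, the expected number of vectors for which no choice succeeds is at most
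\[
T(1-1/\Lambda)^N<T\exp(-N/\Lambda)\le1.
\]
Some outcome therefore succeeds for all vectors, and it is a complete family by Lemma 2.1. \(\square\)

The last step is the standard passage from a fractional cover to a cover, compare [17].

**Remark 4.2.** For a second-order cone, \(\chi_0\) and \(\chi_2\) are the two linear equations of [10]. At a strictly complementary pair, the Jacobians of \(\psi_*\) and of the FB function have the same kernel, so either may be used. With these three equations alone, all \(3^p\) combinations are needed, because each of the types \((0,1)\), \((1,0)\) and \((1,1)\) is resolved by only one of them. The optimal growth rate \(2\) is reached by adding the single equation
\[
\chi_1(s,\lambda)=s-\frac{a_1+\|a_2\|}{2}\Big(1;\frac{a_2}{\|a_2\|}\Big),\qquad(a_1;a_2)=s-\lambda,\quad a_2\ne0.
\]

## 5. Consequences for Newton's method

We first show that Theorem 4.1 limits Newton's method itself. Let \(\Phi\) be a square system that is \(C^2\) near a point \(z^*\). Say that Newton's method is *fast* at \(z^*\) if there are \(\theta\in(0,1/2)\) and \(\rho>0\) such that, whenever \(0<\|z-z^*\|\le\rho\), the matrix \(J\Phi(z)\) is nonsingular and
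\[
\|z-J\Phi(z)^{-1}\Phi(z)-z^*\|\le\theta\|z-z^*\|.
\]
The threshold \(1/2\) is the classical convergence ratio at simple singular roots [18].

**Theorem 5.1.** For any family of at most \(r\) square \(C^2\) equations, there is a projection problem at whose KKT point Newton's method is fast for none of the systems \(\Phi_\psi\) defined there.

**Proof.** By Theorem 4.1, it suffices to show that fastness implies that \(\Phi(z^*)=0\) and that \(J\Phi(z^*)\) is nonsingular. Take \(z^*=0\) and put \(w(z)=J\Phi(z)^{-1}\Phi(z)\). From \(\|z-w(z)\|\le\theta\|z\|\) we get \(\Phi(0)=0\), and \(\Phi(z)\ne0\) for \(0<\|z\|\le\rho\). Let \(\kappa>0\) be the minimum of \(\|\Phi\|\) on the sphere of radius \(\rho\).

Follow the flow \(\dot z=w(z)\) from a point \(z_0\) with \(0<\|z_0\|<\rho\). Along it,
\[
\frac{d}{dt}\ln\|z\|\ge1-\theta,\qquad\Phi(z(t))=\exp(t)\,\Phi(z_0).
\]
The trajectory reaches the sphere in time at most \((1-\theta)^{-1}\ln(\rho/\|z_0\|)\). Hence
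\[
\|\Phi(z_0)\|\ge\kappa\,(\|z_0\|/\rho)^{1/(1-\theta)}.
\]
The exponent is less than \(2\). A nonzero \(\xi\in\ker J\Phi(0)\) would give \(\Phi(\tau\xi)=O(\tau^2)\), which is a contradiction. \(\square\)

Conversely, the family (3.3) can be used without estimating any index set. With \(s=-g(x)\), define the residual
\[
R(z)=\|L(z)\|+\|h(x)\|+\|s-\Pi(s-\lambda)\|.
\]

**Algorithm 5.1.** Choose \(z^0\) and set \(j=0\).

**Step 1.** If \(R(z^j)=0\), stop.

**Step 2.** For each \(\psi\) in (3.3) with \(J\Phi_\psi(z^j)\) nonsingular, compute \(\Delta_\psi=-J\Phi_\psi(z^j)^{-1}\Phi_\psi(z^j)\). Keep the steps with \(\|\Delta_\psi\|\le R(z^j)^{1/2}\). If none is kept, stop.

**Step 3.** Let \(z^{j+1}\) minimize \(R\) over the kept points \(z^j+\Delta_\psi\). Increase \(j\) by one and go to Step 1.

**Theorem 5.2.** Let \(z^*\) be strongly regular and let \(z^0\) be sufficiently close to \(z^*\). Then Algorithm 5.1 either stops at \(z^*\) or converges to it Q-superlinearly. The rate is Q-quadratic if \(JF\) and the second derivatives of \(g\) and \(h\) are locally Lipschitz.

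**Proof.** Put \(\zeta=s-\Pi(s-\lambda)\). Then \((s-\zeta,\lambda-\zeta)\in\Gamma\), so \((x,\mu,\lambda-\zeta)\) solves (1.3) with \(\delta=(L(z)-Jg(x)^T\zeta,\ h(x),\ -\zeta)\). Strong regularity and the local Lipschitz continuity of \(R\) give a constant \(C\) such that, near \(z^*\),
\[
C^{-1}\|z-z^*\|\le R(z)\le C\|z-z^*\|. \tag{5.1}
\]

By Theorem 3.1, some member \(\psi\) resolves \(z^*\). For this member, \(\|z^j+\Delta_\psi-z^*\|=o(\|z^j-z^*\|)\), with a quadratic bound in the Lipschitz case. Also \(\|\Delta_\psi\|=O(R(z^j))\), so this step is kept when \(z^j\) is close to \(z^*\). All kept points then lie in the region where (5.1) holds. Therefore
\[
\|z^{j+1}-z^*\|\le C\,R(z^j+\Delta_\psi)\le C^2\|z^j+\Delta_\psi-z^*\|,
\]
and the assertions follow by induction. \(\square\)

Semismooth methods also attain such rates without strict complementarity [4,5]. Theorems 5.1 and 5.2 show that \(r+1\) is the exact number of fixed smooth systems needed to attain them with classical Newton steps.

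## 6. An illustrative example

**Example 6.1.** Let \(\mathcal K=\mathcal K^3\times\mathcal K^3\), so that \(r=4\) and \(\operatorname{tr}s=2(s_1+s_4)\). The construction of [10] uses nine systems. The family (3.3) consists of the five quadratic maps
\[
s\circ\lambda,\qquad s\circ\lambda+s,\qquad s\circ\lambda+\lambda,\qquad s\circ\lambda+(\operatorname{tr}s)s-s^2,\qquad s\circ\lambda+(\operatorname{tr}\lambda)\lambda-\lambda^2.
\]
By Theorem 4.1, no four \(C^1\) equations suffice.

Take the projection problem with \(a=(1,1,0;0,0,0)\). Its solution is \(s=a\), \(\lambda=0\), and strict complementarity fails in both blocks. For the product equation, the linear map in (4.1) is
\[
u\mapsto(u_1+u_2,\ u_1+u_2,\ u_3,\ 0,\ 0,\ 0),
\]
which has rank two. Since \(\operatorname{rank}s=1\), Theorem 3.1 selects the fourth equation. It vanishes at the solution and gives
\[
u\mapsto(3u_1-u_2+2u_4,\ u_1+u_2+2u_4,\ u_3,\ 2u_4,\ 2u_5,\ 2u_6),
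\]
whose determinant is \(32\).

## 7. Conclusions

We have determined how far the list of smooth systems behind Theorem 3.2 of Sun and Zhang can be shortened. For \(p\) second-order cones of dimension at least two, their \(3^p\) systems can be replaced by \(2p+1\), and by no fewer. The new list covers all strongly regular KKT points. A short list must couple the blocks, since a blockwise list has at least \(2^p\) members. A shortest polynomial list must have degree at least proportional to \(p\).

These bounds concern systems that are fixed in advance, are smooth near the solution and have no auxiliary unknowns. They do not restrict nonsmooth methods, and no uniform convergence radius is claimed for Algorithm 5.1. Three quantitative gaps remain for products of second-order cones: the constant in the least degree of a shortest list, a factor of order \(\ln d\) between the exponents in Corollary 4.1, and a factor of order \(p\) in Theorem 4.3.
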